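# Stochastic Convex Programming with Unreliable Models: An Augmented Lagrangian Method with Optimal List Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs over a compact set whose objective and inequality constraints are seen only through random convex models. With conditional probability at least $\alpha$, a model has uniform error of the order of its squared augmented Lagrangian residual. Otherwise it is arbitrary. Suppose that a Lagrange multiplier exists, that a bound on its norm is known, and that the fixed penalty parameter is large enough. For every $\alpha\in(0,1]$ we give an augmented Lagrangian method that keeps at most $2^{\lfloor 1/\alpha\rfloor-1}$ candidates, the best of which converges almost surely to the solution set. No method can guarantee this with fewer candidates. In particular, one sequence suffices if and only if $\alpha>1/2$. For fixed $\alpha$ and fixed confidence, accuracy $\varepsilon$ costs $O(\varepsilon^{-1/2}\log\log\frac1\varepsilon)$ subproblems and $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2)$ models, and $\Omega(\log\frac1\varepsilon)$ models are necessary. This improves a theorem of Wang and Zhang, which asks for $\alpha$ close to one, accurate dual gradients and bounded multiplier iterates. An example shows that their iteration must be modified even under those hypotheses.

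*Mathematics subject classification:* 49N15, 90C15, 90C25.

*Key words:* Stochastic convex optimization, Random models, Augmented Lagrangian method, List decoding, Lower bounds.

## 1. Introduction

The subject of this paper is the program

$$
\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad g_i(x)=\mathbb E[G_i(x,\xi)]\le 0,\quad i=1,\dots,p. \tag{1.1}
$$

The set $X_0\subset\mathbb R^n$ is nonempty, compact and convex, and $f$ and the $g_i$ are continuous and convex on it. We write $G=(g_1,\dots,g_p)$ and denote the optimal value by $f^*$.

The expectations cannot be evaluated. Instead one draws *models* $Q=(f_Q,G_Q)$, whose components are continuous convex functions on $X_0$. A sample average is one example. The errors of a model are

$$
e_f(Q)=\max_{X_0}|f_Q-f|,\qquad e_g(Q)=\max_{X_0}\|G_Q-G\|.
$$

For a fixed penalty $r>0$, put

$$
\mathcal L_Q(x,\lambda)=f_Q(x)+\frac{\|[\lambda+rG_Q(x)]_+\|^2-\|\lambda\|^2}{2r},\qquad \phi_Q(\lambda)=\min_{x\in X_0}\mathcal L_Q(x,\lambda). \tag{1.2}
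$$

We call this minimization a *subproblem* and assume that it is solved exactly. If $x$ is a minimizer, the *residual* is $\Delta_Q(\lambda)=\max\{-\lambda/r,\,G_Q(x)\}$. We say that $Q$ is *$\kappa$-accurate at $\lambda$* if

$$
e_f(Q)\le\kappa_f\delta^2,\qquad e_g(Q)\le\kappa_g\min\{\delta,\delta^2\},\qquad\text{where }\delta=\|\Delta_Q(\lambda)\|. \tag{1.3}
$$

The stochastic augmented Lagrangian method (SALM) of Wang and Zhang [22] draws one model $Q$ per iteration, takes $x^{k+1}\in\operatorname{argmin}_{X_0}\mathcal L_Q(\cdot,\lambda^k)$, and sets $\lambda^{k+1}=\lambda^k+r\Delta_Q(\lambda^k)$. Their main result [22, Theorem 3.2] states that, for large $r$, all cluster points of $\{x^k\}$ are almost surely optimal. It assumes Slater's condition, bounded $\{\lambda^k\}$, a slightly stronger form of (1.3) with $\kappa_g<1/2$ and probability $\alpha$, and an accurate dual gradient with probability $\beta$. It also requires

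$$
\alpha\beta>\frac{r}{\nu+r} \tag{1.4}
$$

for a constant $\nu\le2\kappa_f/3$. For the penalties admitted in their proof, the right side is at least $9/10$, and it tends to one as $r$ grows. No rate is given. Example 5.1 below shows that SALM can fail under these hypotheses, so a valid theorem needs a different iteration.

With unbiased observations, (1.1) is well understood: see [5, 13, 23] for rates and [15] for almost sure convergence. Models that are accurate with a fixed probability were introduced for trust-region methods [3, 7]. Accuracy probabilities below $1/2$ are allowed in [11], where function values are exact, and in [19], where their errors have bounded moments. The constrained method of [8] uses exact constraints and subexponential errors in the objective. These papers treat nonconvex problems with local information. Our models are global, as in [22], but all information in an inaccurate model may be arbitrarily wrong.

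When most of the data may be wrong, it is natural to return a short list of answers [2, 6]; see [10] for an application to stochastic optimization. If all accurate observations meet one common tolerance, a voting argument gives a list of length about $1/\alpha$. Condition (1.3) behaves differently. A model drawn at a poor multiplier may be coarse, so it can be accurate for many different problems at once. We show that the optimal length is then exponential in $1/\alpha$, and we determine it exactly.

To describe the method, fix $M>0$ and let $\Lambda=\{\lambda\in\mathbb R^p_+:\|\lambda\|\le M\}$. For $z=(x,\lambda)\in X_0\times\Lambda$, define the gap

$$
\Gamma_Q(z)=f_Q(x)+M\|[G_Q(x)]_+\|-\phi_Q(\lambda). \tag{1.5}
$$

Evaluating it takes one subproblem. Drawing a model *at* $z$ means drawing it with $\lambda$ as the current multiplier.

**Algorithm 1.1: List SALM.**

*Require:* $r,M>0$, an integer $L\ge1$, batch sizes $m_k$, tolerances $\varepsilon_k>0$, and $Z_0=\{z^0\}\subset X_0\times\Lambda$. For $k=0,1,\dots$ do the following.

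1. **Propose.** At each $z\in Z_k$ draw a batch of $m_k$ models, and call all these models $Q_1,\dots,Q_N$. If $Q_i$ was drawn at $z$, put $h_i=\max\{\Gamma_{Q_i}(z),\varepsilon_k\}$. Compute $z_i$ with $\Gamma_{Q_i}(z_i)\le\varepsilon_k/20$ by $T_k=\lceil M\sqrt{40/(r\varepsilon_k)}\,\rceil$ steps of the scheme (2.7).

2. **Test.** Define
$$d(Q,Q')=\max_{l\le N}|\Gamma_Q(z_l)-\Gamma_{Q'}(z_l)|,\qquad d_{ij}=d(Q_i,Q_j).$$
At each $z_j$ draw a batch $B_j$ of $m_k$ models. A model $Q\in B_j$ *supports* $i$ if
$$d(Q,Q_i)\le d_{ij}/20+h_i/8. \tag{1.6}$$
The index $i$ *passes* if it has more than $m_k/(L+1)$ supporters in every batch $B_j$.

3. **Thin.** Scan the passing indices in nondecreasing order of $h_i$. Keep $i$ if $d_{ij}>h_i/3$ for every $j$ already kept. Let $Z_{k+1}$ consist of the points $z_i$ with $i$ kept. If no index passes, let $Z_{k+1}=Z_k$.

Several ingredients are borrowed. Selecting by mutual distances goes back to Nemirovski and Yudin [16] and is used for confidence boosting in [9, 14]. Solving successive models to increasing precision is retrospective approximation [4, 17]. The inner scheme is a standard accelerated method [1, 20]. What is new, to our knowledge, is the test (1.6), whose radius grows with the distance from the query, together with the counting argument for it and the matching lower bound.

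Our result covers the following assumptions:

- Problem (1.1) has a Lagrange multiplier $\lambda^*$, and $M\ge2\|\lambda^*\|$.
- Given the past, each model satisfies (1.3) with probability at least a known $\alpha>0$, where $\kappa_g\le1/2$ and $r\ge100(\kappa_f+2M\kappa_g)$. A weaker accuracy condition is in fact enough (Definition 3.1).

We need neither gradient accuracy, nor Slater's condition, nor any bound on the inaccurate models. The constant in our bound on $r$ is larger than the one in [22], but the admissible values of $\alpha$ do not depend on $r$. Under these assumptions, the contributions are as follows.

- With $L=\lfloor1/\alpha\rfloor$ and suitable $m_k$ and $\varepsilon_k$, the lists have at most $2^{L-1}$ elements, and the gap of the best element almost surely decreases geometrically. No error bound or strong convexity is used (Theorem 3.1).
- For $\alpha>1/2$ there is a single sequence, and its cluster points are almost surely primal-dual optimal. A regularized output converges to the solution of least norm (Corollary 3.1).
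- The length $2^{L-1}$ is optimal for every $\alpha$ (Theorem 5.1). The number of models is optimal up to a factor $(\log\log\frac1\varepsilon)^2$ (Theorem 5.2).

Section 2 establishes the properties of the gap, and Section 3 proves convergence. Section 4 applies the result to unbiased and biased noise. Section 5 contains the counterexample and the lower bounds, and Section 6 concludes.

**Notations.** Norms of vectors are Euclidean. Maxima of vectors and $[\cdot]_+$ are taken componentwise, and $\Pi_\Lambda$ is the projection onto $\Lambda$. For the true data $(f,G)$ we drop the subscript $Q$. All selections are assumed measurable, and "a.s." means almost surely.

## 2. The Dual Problem and the Gap Function

The ordinary dual function of a model is

$$\psi_Q(v)=\min_{x\in X_0}\{f_Q(x)+\langle v,G_Q(x)\rangle\},\qquad v\ge0.$$

We use the following classical facts; see [18] and [22, Proposition 2.1].

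**Proposition 2.1.** *Let $Q$ be a model and $\lambda\in\mathbb R^p$. Let $x$ minimize $\mathcal L_Q(\cdot,\lambda)$ on $X_0$, and put $u=\lambda+r\Delta_Q(\lambda)$. The functions $\phi_Q$ and $\mathcal L_Q(x,\cdot)$ are concave and differentiable, both have gradient $\Delta_Q(\lambda)$ at $\lambda$, and $\nabla\phi_Q$ is $1/r$-Lipschitz. Moreover,*

$$
\phi_Q(\lambda)=\max_{v\ge0}\Big\{\psi_Q(v)-\frac{\|v-\lambda\|^2}{2r}\Big\}, \tag{2.1}
$$

*and the maximum is attained at $u\ge 0$. For all $v\ge0$ and $x'\in X_0$,*

$$
\psi_Q(v)\le\psi_Q(u)+\langle\Delta_Q(\lambda),v-u\rangle, \tag{2.2}
$$

$$
\mathcal L_Q(x',v)\ge f_Q(x')+\langle v,G_Q(x')\rangle. \tag{2.3}
$$

**Assumption 2.1.** Problem (1.1) is feasible, and some $\lambda^*\ge0$ with $\|\lambda^*\|\le M/2$ satisfies $\psi(\lambda^*)=f^*$.

Slater's condition implies this assumption for large $M$. The next proposition shows that $\Gamma$ measures optimality and that a model approximates it uniformly. Put

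$$
E(Q)=2e_f(Q)+3Me_g(Q)+\tfrac r2e_g(Q)^2 .
$$

**Proposition 2.2.** *Let Assumption 2.1 hold. For every $z=(x,\lambda)\in X_0\times\Lambda$ and every model $Q$,*

$$
\max\Big\{|f(x)-f^*|,\ \tfrac M2\|[G(x)]_+\|,\ |f^*-\phi(\lambda)|\Big\}\le\Gamma(z), \tag{2.4}
$$

$$
\phi_Q(\lambda)\ge\phi(\lambda)-e_f(Q)-2Me_g(Q), \tag{2.5}
$$

$$
|\Gamma_Q(z)-\Gamma(z)|\le E(Q). \tag{2.6}
$$

*Proof.* The equality $\psi(\lambda^*)=f^*$ gives $f(x)-f^*\ge-\frac M2\|[G(x)]_+\|$. Weak duality and (2.1) give $\phi\le f^*$. Hence both brackets in

$$
\Gamma(z)=\big(f(x)-f^*+M\|[G(x)]_+\|\big)+\big(f^*-\phi(\lambda)\big)
$$

are nonnegative. The first is at least $\frac M2\|[G(x)]_+\|$ and at least $|f(x)-f^*|$. This proves (2.4).

Let $u=\lambda+r\Delta(\lambda)$. Apply (2.2) to the true data with $v=\lambda^*$. Since $\psi(\lambda^*)\ge\psi(u)$, we get $\langle u-\lambda,\lambda^*-u\rangle\ge0$. Thus $\|u-\lambda^*\|\le\|\lambda-\lambda^*\|\le3M/2$, and so $\|u\|\le2M$.

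For all $v\ge0$ we have $|\psi_Q(v)-\psi(v)|\le e_f+e_g\|v\|$. Inserting $v=u$ in (2.1) proves (2.5). In the other direction, (2.2) for the true data yields

$$
\begin{aligned}
\psi_Q(v)-\frac{\|v-\lambda\|^2}{2r}
&\le\phi(\lambda)-\frac{\|v-u\|^2}{2r}+e_f+e_g\big(2M+\|v-u\|\big)\\
&\le\phi(\lambda)+e_f+2Me_g+\frac r2e_g^2 .
\end{aligned}
$$

Therefore $|\phi_Q(\lambda)-\phi(\lambda)|\le e_f+2Me_g+\frac r2e_g^2$. The other terms of (1.5) differ from their true values by at most $e_f+Me_g$ in total, and (2.6) follows. □

We now specify the inner scheme. Start from $\lambda_0=v_0=0$ and any $\bar x_0\in X_0$. For $t=1,\dots,T$, put $\tau_t=2/(t+1)$ and

$$
\begin{aligned}
y_t&=(1-\tau_t)\lambda_{t-1}+\tau_tv_{t-1}, & x_t&\in\operatorname{argmin}_{X_0}\mathcal L_Q(\cdot,y_t),\\
v_t&=\Pi_\Lambda\big(v_{t-1}+\tfrac{rt}2\Delta_Q(y_t)\big), & (\bar x_t,\lambda_t)&=(1-\tau_t)(\bar x_{t-1},\lambda_{t-1})+\tau_t(x_t,v_t).
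\end{aligned} \tag{2.7}
$$

The following estimate is standard [20]. We include the proof because it must hold for every model, including an infeasible one.

**Proposition 2.3.** *For every model $Q$, $\ \Gamma_Q(\bar x_T,\lambda_T)\le\dfrac{2M^2}{rT(T+1)}$.*

*Proof.* Let $a_t=rt/2$ and $A_t=rt(t+1)/4$. Then $A_t=A_{t-1}+a_t$, $\tau_t=a_t/A_t$ and $A_t\tau_t^2\le r$. By Proposition 2.1, the affine function

$$l_t(v)=\phi_Q(y_t)+\langle\Delta_Q(y_t),v-y_t\rangle$$

majorizes both $\phi_Q$ and $\mathcal L_Q(x_t,\cdot)$. Since $\lambda_t-y_t=\tau_t(v_t-v_{t-1})$, smoothness of $\phi_Q$ gives, for every $v\in\Lambda$,

$$
\begin{aligned}
A_t\phi_Q(\lambda_t)&\ge A_{t-1}\phi_Q(\lambda_{t-1})+a_tl_t(v_t)-\tfrac12\|v_t-v_{t-1}\|^2\\
&\ge A_{t-1}\phi_Q(\lambda_{t-1})+a_tl_t(v)-\tfrac12\|v-v_{t-1}\|^2+\tfrac12\|v-v_t\|^2 .
\end{aligned}
$$

The second line holds because $v_t$ maximizes $a_tl_t-\frac12\|\cdot-v_{t-1}\|^2$ on $\Lambda$. Sum over $t$, and use (2.3), convexity and $\bar x_T=\sum_ta_tx_t/A_T$. We obtain

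$$
\phi_Q(\lambda_T)\ge f_Q(\bar x_T)+\langle v,G_Q(\bar x_T)\rangle-\frac{M^2}{2A_T}.
$$

Maximizing over $v\in\Lambda$ completes the proof. □

Thus $T_k$ steps do achieve the tolerance required in Step 1.

## 3. Convergence Analysis

The analysis rests on the following notion of accuracy.

**Definition 3.1.** A model $Q$ drawn at $z$ in iteration $k$ is *accurate* if

$$
E(Q)\le\tfrac1{20}\max\{\Gamma(z),\varepsilon_k\}.
$$

**Assumption 3.1.** Conditionally on everything that precedes its draw, each model is accurate with probability at least $\alpha\in(0,1]$.

This notion allows a nonzero error when the residual vanishes. The first lemma shows that it also covers (1.3).

**Lemma 3.1.** *Let Assumption 2.1 hold, and suppose that*

$$
\kappa_g\le\tfrac12,\qquad r\ge100(\kappa_f+2M\kappa_g). \tag{3.1}
$$

*If $z=(x,\lambda)\in X_0\times\Lambda$ and $Q$ is $\kappa$-accurate at $\lambda$, then $E(Q)\le\Gamma(z)/20$.*

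*Proof.* Write $\bar\kappa=\kappa_f+2M\kappa_g\le r/100$, $\Delta=\Delta_Q(\lambda)$, $\delta=\|\Delta\|$ and $u=\lambda+r\Delta$. Then $\|u\|\le M+r\delta$. By (2.2) and $\psi(u)\le\psi(\lambda^*)$,

$$
\langle\Delta,u-\lambda^*\rangle\le\psi_Q(u)-\psi_Q(\lambda^*)\le2e_f+e_g\big(\tfrac32M+r\delta\big)\le2\bar\kappa\delta^2+\tfrac r2\delta^2 .
$$

It follows that

$$
r\delta^2=\langle\Delta,\lambda^*-\lambda\rangle+\langle\Delta,u-\lambda^*\rangle\le\tfrac32M\delta+\tfrac{13}{25}r\delta^2 .
$$

Hence $r\delta\le4M$, which gives $\|u\|\le5M$ and $re_g\le2M$. In particular,

$$
E(Q)\le2e_f+4Me_g\le2\bar\kappa\delta^2\le r\delta^2/50 .
$$

By (2.5) and (2.1),

$$
\phi(\lambda)-e_f-2Me_g\le\psi_Q(u)-\tfrac r2\delta^2\le f^*+e_f+5Me_g-\tfrac r2\delta^2 .
$$

Therefore

$$
\Gamma(z)\ge f^*-\phi(\lambda)\ge\tfrac r2\delta^2-4\bar\kappa\delta^2\ge\tfrac{23}{50}r\delta^2\ge20E(Q).
$$

□

**Remark 3.1.** Suppose that a multiplier exists and $\kappa_g\le1/2$. With $M=\sqrt r$, both Assumption 2.1 and (3.1) hold for all sufficiently large $r$. This is the form in which the penalty condition is stated in [22].

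The next lemma bounds the length of the list. It holds whatever models are drawn.

**Lemma 3.2.** *For every $k$, $\ 1\le|Z_k|\le2^{L-1}$.*

*Proof.* The lists are nonempty by construction. Suppose that the set $S_0$ of indices kept in some iteration has more than $2^{L-1}$ elements. The order of the scan ensures that

$$
d_{ij}>\tfrac13\max\{h_i,h_j\}>0\qquad\text{for distinct } i,j\in S_0. \tag{3.2}
$$

We construct sets $S_0\supset S_1\supset\dots\supset S_L$ with $|S_s|>2^{L-1-s}$. Let $s<L$. Then $S_s$ has at least two elements, so its diameter $D_s$ is positive. Choose two elements at distance $D_s$. Every element of $S_s$ is at distance at least $D_s/2$ from one of the two. So one of the two, which we call $i_s$, has the property that

$$
S_{s+1}=\{i\in S_s:\ d_{i\,i_s}\ge D_s/2\}
$$

contains at least half of $S_s$. Finally, $S_L$ is nonempty, and we choose $i_L\in S_L$.

Let $s<t\le L$. The indices $i_s$, $i_t$ and $i_L$ all lie in $S_s$, and $i_t\in S_{s+1}$. Hence $i_s\ne i_t$, and

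$$
\max\{d_{i_si_L},\,d_{i_ti_L}\}\le D_s\le2d_{i_si_t}. \tag{3.3}
$$

Each of the $L+1$ indices $i_0,\dots,i_L$ has more than $m_k/(L+1)$ supporters in the batch $B_{i_L}$. Some model in this batch therefore supports two of them, say $i_s$ and $i_t$. The triangle inequality, (1.6) and (3.3) give

$$
d_{i_si_t}\le\tfrac15d_{i_si_t}+\tfrac14\max\{h_{i_s},h_{i_t}\}.
$$

Thus $d_{i_si_t}\le\frac5{16}\max\{h_{i_s},h_{i_t}\}$, which contradicts (3.2). □

Let $\gamma_k=\min_{z\in Z_k}\Gamma(z)$. Call iteration $k$ *regular* if every batch drawn in it contains more than $m_k/(L+1)$ accurate models. A regular iteration makes progress from any list, so earlier failures do no lasting harm.

**Lemma 3.3.** *Let Assumption 2.1 hold. If iteration $k$ is regular, then*

$$
\gamma_{k+1}\le\tfrac9{20}\max\{\gamma_k,\varepsilon_k\}. \tag{3.4}
$$

*Proof.* Put $h=\max\{\gamma_k,\varepsilon_k\}$. Let $Q_i$ be an accurate model drawn in Step 1 at a point of $Z_k$ that attains $\gamma_k$. By (2.6), $|\Gamma_{Q_i}-\Gamma|\le h/20$ everywhere. In particular,

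$$
\tfrac{19}{20}h\le h_i\le\tfrac{21}{20}h .
$$

For every $j\le N$, whether or not $Q_j$ is accurate,

$$
\Gamma(z_j)\le\Gamma_{Q_i}(z_j)+\frac h{20}\le\Gamma_{Q_j}(z_j)+d_{ij}+\frac h{20}\le d_{ij}+\frac h{10}. \tag{3.5}
$$

Hence $\max\{\Gamma(z_j),\varepsilon_k\}\le d_{ij}+h$. Every accurate $Q\in B_j$ therefore satisfies

$$
d(Q,Q_i)\le E(Q)+E(Q_i)\le\frac{d_{ij}}{20}+\frac h{10}\le\frac{d_{ij}}{20}+\frac{h_i}8 ,
$$

so it supports $i$. By regularity, $i$ passes.

Step 3 then keeps some $j$, possibly $i$ itself, with $d_{ij}\le h_i/3\le7h/20$. By (3.5), $\Gamma(z_j)\le9h/20$. □

We can now prove the main result. Given $\alpha\in(0,1]$ and $\zeta\in(0,1)$, set

$$
L=\Big\lfloor\frac1\alpha\Big\rfloor,\quad K=2^{L-1},\quad \eta=\alpha-\frac1{L+1}>0,\quad
m_k=\Big\lceil\frac1{\eta^2}\log\frac{K(k+1)(k+2)}{\eta^2\zeta}\Big\rceil. \tag{3.6}
$$

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose that Assumption 3.1 holds, as it does when (3.1) is satisfied and each model is $\kappa$-accurate with conditional probability at least $\alpha$. Run Algorithm 1.1 with the parameters (3.6). Then $|Z_k|\le2^{\lfloor1/\alpha\rfloor-1}$ for all $k$, and the following statements hold.*

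*(a) Almost surely, $\limsup_k\gamma_k\le\frac12\limsup_k\varepsilon_k$. If $\varepsilon_k\to0$ and $z^k\in Z_k$ attains $\gamma_k$, then a.s. every cluster point of $\{z^k\}$ is a primal-dual solution of (1.1).*

*(b) Let $\varepsilon_k=2^{-k}\varepsilon_0$. Almost surely, $\gamma_k\le\varepsilon_k$ for all large $k$. With probability at least $1-\zeta$,*

$$
\gamma_k\le2^{-k}\max\{\gamma_0,\varepsilon_0\}\qquad\text{for all }k\ge0 .
$$

*(c) With the tolerances in (b), the bound $\gamma_k\le\varepsilon$ is reached with probability at least $1-\zeta$ using*

$$
O\Big(\log\tfrac1\varepsilon\,\big(\log\log\tfrac1\varepsilon\big)^2\Big)\ \text{models}\qquad\text{and}\qquad O\Big(\varepsilon^{-1/2}\log\log\tfrac1\varepsilon\Big)\ \text{subproblems}
$$

*as $\varepsilon\to0$. The constants depend only on $\alpha,\zeta,M,r,\varepsilon_0$ and an upper bound on $\gamma_0$.*

*Proof.* The bound on $|Z_k|$ is Lemma 3.2. It shows that $N\le Km_k$ and that iteration $k$ draws at most $K(m_k+1)$ batches.

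Condition on the history before a batch. By the Azuma–Hoeffding inequality, the batch contains at most $m_k/(L+1)=(\alpha-\eta)m_k$ accurate models with probability at most $e^{-2\eta^2m_k}$. Since $m+1\le\eta^{-2}e^{\eta^2m}$ for $m\ge0$,

$$
\mathbb P(\text{iteration }k\text{ is not regular})\le K\eta^{-2}e^{-\eta^2m_k}\le\frac{\zeta}{(k+1)(k+2)} .
$$

These bounds sum to $\zeta$. So (3.4) holds for all $k$ with probability at least $1-\zeta$. By the Borel–Cantelli lemma, it holds a.s. for all large $k$.

(a) The function $\Gamma$ is continuous on the compact set $X_0\times\Lambda$, so $\{\gamma_k\}$ is bounded. Taking upper limits in (3.4) proves the first claim. If $\varepsilon_k\to0$, any cluster point $(\bar x,\bar\lambda)$ has zero gap. By (2.4), $\bar x$ solves (1.1) and $\phi(\bar\lambda)=f^*$. Since $\psi\le f^*$, formula (2.1) forces $\psi(\bar\lambda)=f^*$.

(b) For $s_k=\gamma_k/\varepsilon_k$, inequality (3.4) reads $s_{k+1}\le\frac9{10}\max\{s_k,1\}$. If this holds for all large $k$, then $s_k\le1$ eventually. If it holds for all $k$, then $s_k\le\max\{s_0,1\}$ for all $k$.

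(c) Iteration $k$ draws at most $Km_k(m_k+1)$ models. Step 1 solves $N(T_k+1)$ subproblems. Step 2 evaluates the gaps of $N(m_k+1)$ models at $N$ points, which takes $N^2(m_k+1)$ subproblems. We have $m_k=O(\log(k+2))$ and $T_k=O(2^{k/2})$. By (b), it suffices to run $\log_2(1/\varepsilon)+O(1)$ iterations. Summing the costs gives the claim. □

**Remark 3.2.** If the number $S$ of iterations is fixed in advance, one may use the batch size $m_{S-1-k}$ in iteration $k$. The failure probability is still at most $\zeta$, and $\sum_{k<S}m_{S-1-k}T_k=O(2^{S/2})$. The number of subproblems then becomes $O(\varepsilon^{-1/2})$. This is the order attained with exact data by the accelerated proximal point method with a fixed parameter [12].

For $\alpha>1/2$ the list has one element. Tikhonov regularization then yields an output that converges as a whole, at the price of $m_k$ further convex minimizations per iteration.

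**Corollary 3.1.** *In Theorem 3.1(b), let $\alpha>1/2$, so that $Z_k=\{(x^k,\lambda^k)\}$. Almost surely,*

$$
|f(x^k)-f^*|+\|[G(x^k)]_+\|=O(2^{-k}),
$$

*and every cluster point of $\{x^k\}$ solves (1.1).*

*Further, choose $\mu_k>0$ with $\mu_k\to0$ and $\varepsilon_k/\mu_k\to0$. For each $Q_i$ in Step 1, let $\hat x_i$ minimize $f_{Q_i}+M\|[G_{Q_i}]_+\|+\mu_k\|\cdot\|^2$ on $X_0$. Let $\hat x^k$ be the projection onto $X_0$ of a coordinatewise median of these points. Then $\hat x^k$ converges a.s. to the solution $x^\dagger$ of least norm.*

*Proof.* The first part follows from Theorem 3.1 and (2.4).

Put $P=f+M\|[G]_+\|$. By the proof of (2.4), $P\ge f^*$, with equality exactly on the solution set. Almost surely, for all large $k$, more than half of the $Q_i$ satisfy $E(Q_i)\le\varepsilon_k/20$. For these indices, comparison with $x^\dagger$ gives

$$
P(\hat x_i)-f^*+\mu_k\|\hat x_i\|^2\le\mu_k\|x^\dagger\|^2+\varepsilon_k/10 .
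$$

Any cluster point of such points, as $k\to\infty$, is a solution of norm at most $\|x^\dagger\|$, and hence equals $x^\dagger$. By compactness, the largest distance from these points to $x^\dagger$ tends to zero. In each coordinate, the median lies between the extreme values of this majority, so it converges as well. Projection onto $X_0$ preserves the limit. □

## 4. Unbiased and Biased Noise

In both settings below, Assumption 2.1 is in force and accuracy is checked directly from Definition 3.1. Any $r>0$ is therefore admissible.

### 4.1. Unbiased noise

Suppose that $F(\cdot,\xi)$ and the $G_i(\cdot,\xi)$ are convex and Lipschitz on $X_0$. Suppose also that their Lipschitz constants, and their values at one point, are square integrable. The average $Q$ of $s$ independent samples then satisfies

$$\mathbb E[e_f(Q)+e_g(Q)]\le\sigma/\sqrt s,$$

where $\sigma$ depends on the problem but not on $s$ [21, Example 19.7 and Corollary 19.35].

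Take $\varepsilon_k=2^{-k}\varepsilon_0$ and $s_k=\lceil c\,\varepsilon_k^{-2}\rceil$, with $c$ large in terms of $\sigma,M,r,\varepsilon_0$. By Markov's inequality, each average is accurate with probability at least $3/4$. Now let each average be kept, independently, with probability $q>0$, and otherwise be replaced by an arbitrary model. Theorem 3.1 applies with $\alpha=3q/4$, and the method uses $O(\varepsilon^{-2}(\log\log\frac1\varepsilon)^2)$ samples.

The order $\varepsilon^{-2}$ is known for uncorrupted samples [13]. Here it survives the corruption, up to the double logarithms. The sample sizes are also fixed beforehand, whereas the rule in [22, (4.8)] refers to the residual of a model that has not yet been drawn.

### 4.2. Biased noise

Suppose that each model is exact with conditional probability at least $\alpha$ and is otherwise arbitrary, which is the kind of computation failure studied in [22, Section 4.2]. Assumption 3.1 then holds for any tolerances.

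If even the good models carry a permanent bias, so that only $E(Q)\le b/20$ is guaranteed for some $b>0$, take $\varepsilon_k\equiv b$. Theorem 3.1(a) gives $\limsup_k\gamma_k\le b/2$ a.s.

## 5. Examples and Lower Bounds

### 5.1. Failure of the unmodified iteration

**Example 5.1.** Let $X_0=[-1,1]$, $f(x)=-x$, $G(x)=x$, $r\ge1$ and $\lambda^0=1$. Slater's condition holds, and the solution is $0$. Let the $k$-th model have the exact constraint and the objective $-c_kx$. The $c_k$ are independent, equal to $1$ with probability $\alpha\in(0,1)$, and equal to $2$ otherwise.

An exact model meets both accuracy conditions of [22], so (1.4) holds with $\beta=\alpha$ close enough to one. SALM produces

$$
\lambda^{k+1}=c_k,\qquad x^{k+1}=(c_k-\lambda^k)/r .
$$

The multipliers are bounded. However, the pattern $(c_{k-1},c_k)=(1,2)$ a.s. occurs infinitely often. So the infeasible point $1/r$ is a.s. a cluster point of $\{x^k\}$.

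Thus [22, Theorem 3.2] does not hold as stated. In the derivation of its inequality (3.23), the residual is treated as known before the current model is drawn.

### 5.2. A family of hard problems

In the rest of this section, a *method* is any randomized procedure that chooses multipliers adaptively and receives a complete model at each of them. Its computations are unrestricted.

Fix $r,\kappa_f>0$, and choose $\rho\in(0,1/5]$ with $3\rho^2\le\kappa_f/(32(r+2))^2$. Let $X_0=[-1,1]\times[0,2]$ and $G(x)=x_1$. Every model will have this exact constraint.

Fix an integer $J\ge1$. For a word $w\in\{-1,1\}^j$ with $1\le j\le J$, put

$$
a_w=1+\frac1{16}\sum_{i\le j}w_i\rho^i,\qquad
q_w(t)=\frac{t^2}2-t-\frac1{16}\sum_{i\le j}w_i\rho^{2i}\arctan\frac t{\rho^i}.
$$

Define

$$
f_w(x)=\begin{cases}q_w(x_1),&j<J,\\ q_w(x_1)+\rho^{2J+2}|x_2-a_w|,&j=J.\end{cases}
$$

We have $q_w(0)=0$, $q_w'(0)=-a_w$ and $|a_w-1|\le1/64$. The bound $|\arctan''s|\le2\min\{|s|,1/|s|\}$ gives

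$$\sum_i|\arctan''(t/\rho^i)|\le\frac4{1-\rho}\le5 .$$

Hence $\frac12\le q_w''\le\frac32$, and each $f_w$ is convex.

Words of length $J$ are called *leaves*, and $w|j$ is the prefix of $w$ of length $j$. For a leaf $w$, let $(P_w)$ be problem (1.1) with objective $f_w$. It satisfies Slater's condition and has optimal value $0$, unique solution $(0,a_w)$ and multiplier $a_w$. The data and multipliers are bounded uniformly in $J$ and $w$. If two leaves $w,v$ first differ at position $j$, then $\sum_{i>j}\rho^i\le\rho^j/4$ gives

$$
|a_w-a_v|\ge\tfrac3{32}\rho^j,\qquad|a_w-a_{w|j}|\le\tfrac1{64}\rho^j. \tag{5.1}
$$

For $\lambda\in\mathbb R$, let $v(\lambda)$ be a leaf $v$ minimizing $|\lambda-a_v|$, with ties broken by a fixed rule. Let $j$ be the first position at which $w$ differs from $v(\lambda)$, or $j=J$ if there is none. Define the model

$$
Q(w,\lambda)=(f_{w|j},G).
$$

**Lemma 5.1.** *The model $Q(w,\lambda)$ is $\kappa$-accurate at $\lambda$ for $(P_w)$, with $\kappa_g=0$. For fixed $\lambda$, it ranges over $J+1$ models as $w$ ranges over the $2^J$ leaves.*

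*Proof.* With $v=v(\lambda)$, the prefixes that occur are $v$ itself and $(v_1,\dots,v_{j-1},-v_j)$ for $1\le j\le J$. This proves the second claim.

If $j=J$, the model is exact. Let $j<J$, and write $s=w|j$ and $Q=Q(w,\lambda)$. Since $a_v$ is nearest to $\lambda$, we have $|\lambda-a_w|\ge\frac12|a_w-a_v|$. By (5.1), $|\lambda-a_s|\ge\rho^j/32$.

Let $x$ minimize $\mathcal L_Q(\cdot,\lambda)$. There are two cases.

*Case 1: $\lambda+rx_1\le0$.* Then $x_1$ minimizes $q_s$ on $[-1,1]$. Since $q_s'<0$ on $[-1,\frac12]$, we get $\Delta_Q(\lambda)\ge x_1\ge\frac12$.

*Case 2: $\lambda+rx_1>0$.* Then $\Delta_Q(\lambda)=x_1$. Either $|x_1|=1$, or $q_s'(x_1)+\lambda+rx_1=0$. The latter equation implies $|\lambda-a_s|\le(r+2)|x_1|$.

In both cases $|\Delta_Q(\lambda)|\ge\rho^j/(32(r+2))$. Therefore

$$
e_f(Q)\le\frac\pi{32}\sum_{i>j}\rho^{2i}+2\rho^{2J+2}\le3\rho^{2j+2}\le\kappa_f|\Delta_Q(\lambda)|^2 .
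$$

□

**Remark 5.1.** The last estimate also holds on an open neighborhood of $X_0$, as [22] requires. These models have accurate dual gradients too. Indeed, apply (2.2) to the true data and to the model, each at the other's maximizer in (2.1), and add. This gives

$$r|\Delta_Q(\lambda)-\Delta(\lambda)|^2\le2e_f(Q)\le2\kappa_f|\Delta_Q(\lambda)|^2 .$$

So the lower bounds below persist under both accuracy conditions of [22], with arbitrarily small positive constants.

### 5.3. Length of the list and number of models

For $\alpha>1/2$, a list of length one is clearly optimal. The next theorem covers all other values of $\alpha$.

**Theorem 5.1.** *Let $r,\kappa_f>0$, $\alpha\in(0,1/2]$ and $K=2^{\lfloor1/\alpha\rfloor-1}$. There are $K$ problems of the form (1.1) satisfying Slater's condition, each with a unique solution, and one rule for drawing models, with the following properties.*

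*(a) For each of the problems, every model is $\kappa$-accurate with conditional probability at least $\alpha$.*

*(b) Let a method output sets $S_k\subset X_0$ of at most $K'$ points each. For one of the problems, with solution $x^*$,*

$$
\mathbb P\Big(\min_{x\in S_k}\|x-x^*\|\to0\Big)\le K'/K .
$$

*Proof.* Take $J=\lfloor1/\alpha\rfloor-1$ and the $K=2^J$ problems $(P_w)$. At the multiplier $\lambda$, return one of the $J+1$ models of Lemma 5.1, chosen uniformly with fresh randomness. For each $w$, the answer is $Q(w,\lambda)$ with probability $1/(J+1)\ge\alpha$. This proves (a).

The rule does not involve $w$, so the law of $\{S_k\}$ is the same for all $K$ problems. Their solutions are distinct by (5.1). On any sample path, therefore, at most $K'$ of the $K$ convergence events occur. Their probabilities sum to at most $K'$, which proves (b). □

Call $x\in X_0$ an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$ and $G(x)\le\varepsilon$.

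**Theorem 5.2.** *Fix $r,\kappa_f>0$ and an integer $K'\ge1$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Let a method draw at most $c\log(1/\varepsilon)$ models and return at most $K'$ points. Then there is a problem $(P_w)$, with a rule under which every model is $\kappa$-accurate, on which the method returns an $\varepsilon$-solution with probability at most $1/2$.*

*Proof.* Let $J$ be the largest even integer with $\rho^{3J+2}>64\varepsilon$. Then $J$ is of order $\log(1/\varepsilon)$. Since $q_w(t)\ge-a_wt$, an $\varepsilon$-solution of $(P_w)$ satisfies

$$\rho^{2J+2}|x_2-a_w|\le\varepsilon+a_wx_1\le3\varepsilon .$$

Thus $|x_2-a_w|<\frac3{64}\rho^J$. By (5.1), no point is an $\varepsilon$-solution for two different leaves.

Choose $w$ uniformly at random, and answer each request $\lambda$ with $Q(w,\lambda)$. Let $t_i$ be the length of the longest prefix returned in the first $i$ answers. Given those answers and the method's own randomness, the letters of $w$ after position $t_i$ are independent and uniform.

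If the next leaf $v(\lambda)$ disagrees with the known prefix, the answer reveals nothing new. Otherwise it reveals letters up to the first disagreement, and their expected number is at most two. After $N$ requests, we therefore have $\mathbb E\,t_N\le2N$ and $\mathbb P(t_N>J/2)\le4N/J$.

When $t_N\le J/2$, the conditional probability that one of the $K'$ points is an $\varepsilon$-solution is at most $K'2^{-J/2}$. The total success probability is thus at most

$$4N/J+K'2^{-J/2}.$$

This is at most $1/2$ if $N\le J/16$ and $\varepsilon$ is small. The same bound then holds for some fixed leaf $w$. □

With $M=4$ and $r\ge100\kappa_f$, the problems and models in both theorems satisfy the hypotheses of Theorem 3.1. The upper and lower bounds therefore concern the same class.

## 6. Conclusion

Consider convex models that satisfy (1.3) with probability $\alpha$, a known bound on a Lagrange multiplier, and a fixed penalty satisfying (3.1). In this setting, exactly $2^{\lfloor1/\alpha\rfloor-1}$ candidates are necessary and sufficient for almost sure convergence to the solution set. The threshold for a single sequence is $1/2$, independently of the penalty. Algorithm 1.1 attains these limits with a nearly optimal number of models. We have not determined the smallest admissible constant in (3.1), nor whether the double logarithms in Theorem 3.1(c) can be removed altogether.
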